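# An elementary proof of the outlier formulas for multiplicative perturbations of rotationally invariant non-Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a large random matrix invariant under unitary conjugation, with resolvent $G$, and let $T$ be normal of fixed rank. Bousseyroux and Potters gave formulas for the outliers of $A(I+T)$, with a formal derivation in rank one. We give a short, self-contained proof in every fixed rank, and correct a factor in one form of the variance. We work where the normalized traces of $G$ and $G^*G$ converge and $\|G\|=o(\sqrt N)$, locally uniformly. The fluctuations are Gaussian for a simple spike and a simple root, after centring at a finite-$N$ location. The formula for the mean intensity of outliers in a hole, averaged over the conjugation, also requires the normalized trace of $G$ to be $o(N^{-1/2})$ there.

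---

A perturbation of fixed rank can pull a few eigenvalues away from the spectrum of a large random matrix. For covariance matrices this is the Baik–Ben Arous–Péché transition [4]. For invariant Hermitian models, Benaych-Georges and Nadakuditi [5] located the outliers and computed their overlaps by reducing the problem to a determinant of fixed size.

The same reduction applies to non-Hermitian matrices [6]. Multiplicative perturbations of bi-invariant matrices were treated in [7], and zeros of Gaussian analytic functions are known to describe truncated or perturbed unitary matrices [11, 12]. Bousseyroux and Potters [1] stated general formulas for $A(I+T)$ under invariance by conjugation alone. They pass to an additive perturbation of $zA^{-1}$ and invoke [2]. They take the Gaussian law of matrix entries from the spherical-integral theory of [3], and treat holes of the spectrum through a limiting Gaussian analytic function. A rigorous central limit theorem for the entries is available in [8], by Weingarten calculus and under bounds on all moments.

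Our purpose is to prove the results of [1] without these tools. After conditioning on $A$, everything depends on one small matrix of Gaussian quadratic forms. Their second moments give the locations and the overlaps, and diagonalizing one Hermitian form gives the fluctuations. The intensity in a hole needs only the law of this matrix at a single point, together with a variance bound obtained by factoring a polynomial in one variable.

The ingredients have precedents. The determinant reduction is that of [5, 6], and the rank-one eigenvector identity is in [1]. The Gaussian representation of Haar vectors is classical; see [9, 10] for related limit theorems. Counting zeros through $\mathbb E\log|f|$ is the idea behind the Edelman–Kostlan formula [13]. Lemma 2 adapts the Maurey–Pisier rotation argument, which Kane [14] applied to Gaussian polynomials. Related dimension-free estimates appear in [15].

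## 1 General setting and main result

Let $A$ be an $N\times N$ random matrix with the same law as $VAV^*$ for every unitary $V$. Suppose that its empirical eigenvalue distribution converges in probability to a deterministic probability measure $\rho$. Set
$$M=A(I+T),\qquad T=\sum_{k=1}^n s_k u_ku_k^*,$$
where $n$ and the spikes $s_k\in\mathbb C\setminus\{0\}$ are fixed, and the $u_k$ are deterministic and orthonormal. With $\operatorname{tr}=\frac1N\operatorname{Tr}$, write
$$G(z)=(z-A)^{-1},\qquad B(z)=G(z)A=zG(z)-I,$$
$$g_N=\operatorname{tr}G,\qquad t_N=\operatorname{tr}B,\qquad h_N=\operatorname{tr}G^*G .$$

The high-dimensional limit is left informal in [1]. We make it precise as follows, on an open set $D\subset\mathbb C\setminus\operatorname{supp}\rho$.

**Assumption (H).** There are deterministic finite functions $g,h$ such that, in probability and uniformly on compact subsets of $D$,
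$$g_N\to g,\qquad h_N\to h,\qquad \|G\|/\sqrt N\to0 .$$

Here $\|G\|=\infty$ at an eigenvalue of $A$. Thus $g$ is holomorphic and $h$ is continuous. Writing $\tau=\lim\operatorname{tr}$, we put
$$t=\tau(B)=zg-1,\qquad v=h-|g|^2\ge0,\qquad b=\tau(B^*B)=|t|^2+|z|^2v. \tag{1}$$
Let $\Omega$ be the set of points of $D$ near which $g$ vanishes identically. We denote by $X(z)$ a square matrix whose entries are centred and jointly Gaussian, with
$$\mathbb E\,X_{ij}\overline{X_{kl}}=v\,\delta_{ik}\delta_{jl},\qquad \mathbb E\,X_{ij}X_{kl}=-(g'+g^2)\,\delta_{il}\delta_{jk}. \tag{2}$$

Two multivalued transforms serve to rewrite the answers. The $S$-transform is defined by
$$S(t(z))=\frac{1+t(z)}{z\,t(z)}. \tag{3}$$
For $\mathcal R_1$ we use the definition by resolvents [3, Eqs. (7), (8), (35)]. For a matrix $C$, with $W=w-C$ and $\omega$ imaginary,
$$\alpha=\omega\operatorname{tr}(\omega^2-WW^*)^{-1},\qquad \beta=-\operatorname{tr}\big[W^*(\omega^2-WW^*)^{-1}\big],$$
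$$\mathcal R_{1,C}(\alpha,\beta)=\omega-\frac{\alpha}{\alpha^2-|\beta|^2}. \tag{4}$$
When $zt(z)\neq0$, we set
$$r(z)=\partial_\alpha\mathcal R_{1,A^{-1}}\big(0,-zt(z)\big).$$
This means the large-$N$ limit of the derivative on the branch through $(\omega,w)=(0,1/z)$. Only the formulas containing $r$ require $A$ to be invertible.

In both results, $s$ is a spike of multiplicity $m$, and $P$ is the orthogonal projection onto its eigenspace. For a simple spike $s=s_j$, one has $\|P\varphi\|^2=|\langle u_j,\varphi\rangle|^2$. Eigenvalues are counted with algebraic multiplicity.

**Result 1.** Assume (H). A compact subset of $D$ on which $t$ takes none of the values $1/s_k$ contains no eigenvalue of $M$, with probability tending to one. Now let $s\ne-1$, and let $z_*\in D$ satisfy
$$t(z_*)=1/s. \tag{5}$$

**(i) Outlier location.** One has $z_*=(1+s)/S(1/s)$. If $z_*$ is a root of (5) of finite order $p$, then each sufficiently small fixed disc around it contains exactly $mp$ eigenvalues of $M$, with probability tending to one.

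**(ii) Eigenvector alignment.** Let $\varphi$ be a unit right eigenvector whose eigenvalue tends to $z_*$ in probability. Then, in probability,
$$\|P\varphi\|^2\longrightarrow\frac{|\tau(GA)|^2}{\tau(A^*G^*GA)}\bigg|_{z_*}=1-\Big|\frac{z_*}{s}\Big|^2r(z_*). \tag{6}$$

**(iii) Fluctuations.** Suppose that $t'(z_*)\neq0$, and let $\hat z_N$ be the root of $t_N=1/s$ near $z_*$. For the $m$ outliers $\lambda$ near $z_*$, the points $\sqrt N(\lambda-\hat z_N)$ converge in law, as a multiset, to the eigenvalues of the $m\times m$ matrix $-z_*X(z_*)/t'(z_*)$. For $m=1$ the limit is a centred Gaussian with variance
$$\sigma^2=\frac{|z_*|^2v(z_*)}{|t'(z_*)|^2}=\frac{\tau(A^*G^*GA)-|\tau(GA)|^2}{|\tau(AG^2)|^2}\bigg|_{z_*}, \tag{7}$$
that is,
$$\sigma^2=\frac{|z_*/s|^2\,r(z_*)}{|s|^2\big(1-|z_*/s|^2r(z_*)\big)}\left|\frac{s^2S(1/s)+(s+1)S'(1/s)}{S(1/s)^2}\right|^2. \tag{8}$$
If $\sqrt N\,(g_N-g)(z_*)\to0$ in probability, then $\hat z_N$ may be replaced by $z_*$.

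**Remarks.**

- Equation (17) of [1] lacks the factor $|z_*/s|^2$ in the numerator of (8). Under $A\mapsto cA$ the variance must be multiplied by $|c|^2$, whereas the expression printed there is unchanged. Formula (7) agrees with [1].

- For $m>1$ the projection $P$ is needed. If each of the $m$ individual overlaps had the limit (6), their sum would contradict (6).

- By equicontinuity, (H) holds whenever $g_N$ and $h_N$ converge pointwise and $\|G\|$ is locally uniformly bounded in probability.

- The condition $o(\sqrt N)$ cannot be relaxed to $O(\sqrt N)$. Let $n=1$, and let $A$ be a Haar conjugate of $I+\sqrt N e_1e_2^*$. Then $g_N$ and $h_N$ do not depend on $N$. The outlier equation is
$$\frac1{z-1}+\frac{z\sqrt N\,\bar x_1x_2}{(z-1)^2}=\frac1s,$$
with $x$ uniform on the unit sphere. Hence $\sqrt N(\lambda-1-s)$ converges to $1+s$ times a product of two independent standard complex Gaussians, which is not Gaussian.

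- Centring at $z_*$ requires a rate of convergence. For $A=(1+N^{-1/4})I$, the outlier is $z_*(1+N^{-1/4})$.

**Result 2.** Assume (H), and let $s=-1$.

**(i) Deterministic eigenvalue at zero.** If $s_j=-1$, then $Mu_j=0$. Put $A_j=A(I+T+u_ju_j^*)$, which is $A$ when $n=1$. A point $z\ne0$ outside the spectrum of $A_j$ is an eigenvalue of $M$ if and only if $\langle u_j,(z-A_j)^{-1}u_j\rangle=0$.

**(ii) Isolated outliers outside $\Omega$.** Let $z_*\in D\setminus\Omega$ be a nonzero limit of outliers, with $t(z_*)\neq1/s_k$ for all $s_k\ne-1$. Then $g(z_*)=0$. At every nonzero zero $z_*$ of $g$ in $D\setminus\Omega$, the conclusions of Result 1 that do not involve $S$ hold. In particular,
$$\|P\varphi\|^2\to\frac1{1+|z_*|^2h(z_*)}=1-|z_*|^2r(z_*). \tag{9}$$
If $m=1$ and the zero is simple, the fluctuations are Gaussian with $\sigma^2=h(z_*)/|g'(z_*)|^2$.

**(iii) Outliers inside $\Omega$.** Formula (9) also holds for eigenvalues tending to $z_*\in\Omega\setminus\{0\}$. More generally, $\|P\varphi\|^2-(1+|\lambda|^2h(\lambda))^{-1}\to0$ in probability, uniformly over unit eigenpairs $(\lambda,\varphi)$ with $\lambda$ in a compact subset of $\Omega$.

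Suppose in addition that $\sqrt N g_N\to0$ in probability, locally uniformly on $\Omega$. Let $\mathbb E_V$ denote the average over the Haar conjugates $VAV^*$, with $A$ held fixed. Then, for every $\psi\in C_c^\infty(\Omega)$,
$$\mathbb E_V\sum_{\lambda\in\operatorname{spec}M,\ \lambda\ne0}\psi(\lambda)\longrightarrow\frac m{4\pi}\int\psi\,\Delta\log h\;d^2z\qquad\text{in probability.} \tag{10}$$

**Remarks.**

- For $m=1$, (10) is the intensity given in [1]. If $A$ is a Haar conjugate of a deterministic matrix, $\mathbb E_V$ is the ordinary expectation. In general, assumptions made in probability cannot control the full expectation, because a rare event may carry $N$ eigenvalues.

- The condition on $\sqrt Ng_N$ cannot be omitted. Let $A$ be normal, with the $(N-k)$-th roots of unity as eigenvalues and $k=\lfloor N^{3/4}\rfloor$ further eigenvalues at $1$. On the unit disc, $g=0$ and $h=(1-|z|^2)^{-1}$. Yet Lemma 1 gives $N^{1/4}\langle u_1,G(z)u_1\rangle\to1/(z-1)$. So for $n=1$, a compact subset of the disc contains no nonzero outlier, with probability tending to one.

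## A Proofs

Replace $A$ by $VAV^*$, with $V$ an independent Haar unitary, and conjugate $M$ by $V^*$. This gives
$$M=A(I+U\Sigma U^*),\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_n),$$
where $U$ is a uniform orthonormal $n$-frame independent of $A$. Its columns play the role of the $u_k$.

Every subsequence has a further subsequence along which the assumed convergences hold almost surely. By conditioning and bounded convergence, **we may assume that $A$ is deterministic.** Each compact subset of $D$ then avoids the spectrum of $A$ for large $N$. We write $O_P$ and $o_P$ for bounds in probability.

Since $z-M=(z-A)(I-BU\Sigma U^*)$, the identity $\det(I-CC')=\det(I-C'C)$ yields
$$\det(z-M)=\det(-\Sigma)\,\det(z-A)\,\det F(z), \tag{11}$$
where
$$F=U^*BU-\Sigma^{-1}=t_NI-\Sigma^{-1}+\frac z{\sqrt N}X_N,\qquad X_N=\sqrt N\,U^*(G-g_NI)U. \tag{12}$$
The next lemma is the only probabilistic input to Result 1.

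**Lemma 1.** Uniformly on compact subsets of $D$,
$$X_N=O_P(1),\qquad X_N'=O_P(1),\qquad U^*B^*BU=bI+o_P(1).$$
For each $z\in D$, $X_N(z)$ converges in law to the $n\times n$ matrix $X(z)$.

*Proof.* Write $U=\Xi(\Xi^*\Xi)^{-1/2}$, where $\Xi$ is $N\times n$ with independent standard complex Gaussian entries. For a traceless matrix $C$,
$$\sqrt N\,U^*CU=QYQ,\qquad Y=\frac{\Xi^*C\,\Xi}{\sqrt N},\qquad Q=\Big(\frac{\Xi^*\Xi}N\Big)^{-1/2}.$$
The matrix $Q$ does not depend on $C$, and it tends to $I$ by the law of large numbers. It therefore suffices to study $Y$. Gaussian moments give $\mathbb EY=0$ and
$$\mathbb E\,Y_{ij}\overline{Y_{kl}}=\delta_{ik}\delta_{jl}\operatorname{tr}CC^*,\qquad \mathbb E\,Y_{ij}Y_{kl}=\delta_{il}\delta_{jk}\operatorname{tr}C^2. \tag{13}$$

Suppose that $C$ depends holomorphically on one or two variables. Let $K$ be compact, and let $K'$ be a compact neighbourhood of $K$ in the domain. The mean value inequality gives $\sup_K|Y_{ij}|^2\le c\int_{K'}|Y_{ij}|^2$, so
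$$\mathbb E\sup_K|Y_{ij}|^2\le c'\sup_{K'}\operatorname{tr}CC^*,$$
with constants independent of $N$.

Taking $C=G-g_NI$ bounds $X_N$, and Cauchy's estimate then bounds $X_N'$. Next take for $C$ the traceless part of $B(\bar w)^*B(z)/\sqrt N$. It is holomorphic in $(z,w)$, and by (H)
$$\operatorname{tr}CC^*\le N^{-1}\|B(\bar w)\|^2\operatorname{tr}B(z)^*B(z)\to0$$
locally uniformly. Setting $w=\bar z$ proves the third estimate.

For the limit law, fix $z$ and take $C=G-g_NI$ again. The covariances (13) converge to (2), because $\operatorname{tr}G^2=-g_N'$. Any real linear functional $\operatorname{Re}\sum H_{ij}Y_{ij}$ is a Hermitian form in $\Xi\in\mathbb C^{Nn}$, whose matrix is the Hermitian part of $C\otimes H/\sqrt N$. Its eigenvalues $\kappa_l$ satisfy $\sum\kappa_l=0$ and $\max|\kappa_l|\to0$.

In an eigenbasis the form is $\sum\kappa_l|\gamma_l|^2$, with independent standard complex Gaussians $\gamma_l$. Its variance $\sum\kappa_l^2$ converges by (13), and its characteristic function is
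$$\prod_l(1-i\theta\kappa_l)^{-1}=\exp\Big(-\frac{\theta^2}2\sum_l\kappa_l^2+o(1)\Big).$$
Hence $Y$ converges in law to $X(z)$. ∎

Below, $J=\{k:s_k=s\}$. Note that $z_*\neq0$ in Result 1, since $t(0)=-1$ whenever $0\in D$.

### A.1 Proof of (i)

By (12) and Lemma 1,
$$\det F(z)\longrightarrow\prod_{k=1}^n\big(t(z)-1/s_k\big)$$
locally uniformly, in probability. By (11), this excludes eigenvalues from compact sets on which the product does not vanish. At a root of (5) of order $p$, the product has a zero of order $mp$, and Rouché's theorem gives the count. The expression for $z_*$ is (3) at $t=1/s$. ∎

### A.2 Proof of (ii)

Let $K\subset D$ be a compact set on which $t\neq1/s_k$ for all $k\notin J$. The following estimates are uniform over unit eigenpairs $(\lambda,\varphi)$ with $\lambda\in K$. With $y=U^*\varphi$, the eigenvalue equation reads
$$\varphi=B(\lambda)U\Sigma y.$$
Applying $U^*$ gives $y=t(\lambda)\Sigma y+o_P(1)$, so $y_k=o_P(1)$ for $k\notin J$. Taking squared norms instead, and using Lemma 1, we get
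$$1=b(\lambda)\|\Sigma y\|^2+o_P(1)=|s|^2\,b(\lambda)\,\|P\varphi\|^2+o_P(1). \tag{14}$$
Take for $K$ a small closed disc around $z_*$. The overlap then tends to $|t(z_*)|^2/b(z_*)$, which is the first expression in (6).

For the second, take $C=A^{-1}$ in (4). At $w=1/z$ one has $W^{-1}=-zB(z)$. Hence, as $(\omega,w)\to(0,1/z)$ along any path,
$$\frac\alpha\omega\to-|z|^2\operatorname{tr}B^*B,\qquad \beta\to-zt_N,\qquad \frac{\mathcal R_1}\alpha\to\frac1{|zt_N|^2}-\frac1{|z|^2\operatorname{tr}B^*B}.$$
Since $\mathcal R_1$ and $\alpha$ both vanish at $\omega=0$, the last limit is $\partial_\alpha\mathcal R_1$. Letting $N\to\infty$ gives
$$\frac{|t|^2}{b}=1-|zt|^2\,r, \tag{15}$$
which completes (6). If $\|G\|$ stays bounded, the three limits are uniform in $N$, so one may also let $N\to\infty$ first. ∎

### A.3 Proof of (iii)

Set
$$\delta_N(z)=\frac{\sqrt N}{z}\Big(t_N(z)-\frac1s\Big),\qquad f_N(z)=\Big(\frac{\sqrt N}z\Big)^m\det F(z).$$
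Let $z$ range over subsets of a fixed compact subset of $D$ on which $\delta_N$ is bounded uniformly in $N$.

Multiply the rows of $F$ indexed by $J$ by $\sqrt N/z$. They become the corresponding rows of $\delta_NI+X_N$, which are $O_P(1)$. Each row $k\notin J$ equals $(1/s-1/s_k)e_k^{\mathsf T}+o_P(1)$. Therefore, uniformly,
$$f_N(z)=c_s\det\big(\delta_N(z)I_m+X_N^J(z)\big)+o_P(1), \tag{16}$$
where $X_N^J$ is the $J\times J$ block of $X_N$ and $c_s=\prod_{k\notin J}(1/s-1/s_k)\neq0$.

By Hurwitz's theorem, $\hat z_N$ exists for large $N$ and tends to $z_*$. Put $z=\hat z_N+\zeta/\sqrt N$. Locally uniformly in $\zeta$,
$$\delta_N(z)\to\zeta\,t'(z_*)/z_*,\qquad X_N(z)=X_N(z_*)+o_P(1).$$
Up to $o_P(1)$, the function $f_N$ is thus a fixed nonzero multiple of $\det(\zeta-Z_N)$, where
$$Z_N=-z_*X_N^J(z_*)/t'(z_*)=O_P(1).$$
This polynomial has modulus at least $\varepsilon^m$ outside the $\varepsilon$-neighbourhood of its roots. By Rouché's theorem, $f_N$ has $m$ zeros $\zeta$ that match the eigenvalues of $Z_N$ up to $o_P(1)$. By (i), they account for all the outliers near $z_*$. Lemma 1 now gives the limit law.

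Formula (7) follows from (1), (2) and $t'=-\tau(AG^2)$. To obtain (8), write $\sigma^2=(b-|t|^2)/|t'|^2$ and eliminate $b$ by (15). Then differentiate $z=(1+1/t)/S(t)$ at $t=1/s$, which gives
$$\frac1{t'(z_*)}=-\frac{s^2S(1/s)+(s+1)S'(1/s)}{S(1/s)^2}.$$
Finally,
$$z_*(g_N-g)(z_*)=t_N(z_*)-t_N(\hat z_N)=\big(t'(z_*)+o(1)\big)(z_*-\hat z_N),$$
which proves the assertion on centring. ∎

### A.4 Proof of Result 2

We have $M=A_j(I-u_ju_j^*)$, so $Mu_j=0$. The rank-one case of (11), applied to $A_j$, reads
$$\det(z-M)=z\det(z-A_j)\,\langle u_j,(z-A_j)^{-1}u_j\rangle .$$
This proves (i).

Apart from the formulas involving $S$, Sections A.1–A.3 used $s\neq-1$ only to ensure that $z_*\ne0$. For $z\neq0$, the equation $t(z)=-1$ means $g(z)=0$. At such a point,
$$v=h,\qquad b=1+|z|^2h,\qquad t'=zg'.$$
This proves (ii). Since (14) applies to every compact subset of $\Omega$, it also proves the overlap statements in (iii).

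It remains to prove (10). The following lemma lets us pass from convergence in law to convergence of means.

**Lemma 2.** Let $N\ge3n$, and let $q$ be a polynomial of degree at most $d$ in the entries of $U$ and $\bar U$. If $q(U)$ is not almost surely zero, then it is almost surely nonzero, and
$$\operatorname{Var}\log|q(U)|\le c\,d^2$$
for an absolute constant $c$.

*Proof.* The first assertion holds because $q$ is real-analytic on the connected manifold of frames. Put $L=\log|q|$. Let $(U,U')$ be a uniform $2n$-frame, and set $U_\theta=U\cos\theta+U'\sin\theta$. For every $\theta$, the pair $(U_\theta,U_{\theta+\pi/2})$ has the law of $(U,U')$.

Now $e^{id\theta}q(U_\theta)$ is a polynomial of degree at most $2d$ in $e^{i\theta}$. Factoring it writes $L(U_\theta)-L(U_{\theta+\pi/2})$ as a sum of at most $2d$ terms of the form
$$\log|e^{i\theta}-a|-\log|ie^{i\theta}-a|.$$
Each term has norm at most an absolute constant $c_0$ in $L^2(d\theta/2\pi)$. Indeed, it is bounded by $\log3$ when $|a|\geq2$, while for $|a|\le2$ one has $|\sin(\theta-\arg a)|\le|e^{i\theta}-a|\le3$. Averaging over $\theta$ gives
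$$\|L(U)-L(U')\|_2\le2dc_0 .$$

Given two independent uniform frames $U$ and $U''$, choose $U'$ uniformly among the $n$-frames orthogonal to both. By unitary invariance, $(U,U')$ and $(U'',U')$ are uniform $2n$-frames. Hence
$$2\operatorname{Var}L(U)=\|L(U)-L(U'')\|_2^2\le(4dc_0)^2.\qquad∎$$

We first check that $\log h$ is smooth. Triangularizing $A$ shows that $h_N(z)\ge\frac1N\sum_{a\in\operatorname{spec}A}|z-a|^{-2}$, so $h(z)\ge\int|z-a|^{-2}d\rho(a)>0$. By Montel's theorem, $\operatorname{tr}G(\bar w)^*G(z)$ has a holomorphic limit point, and its restriction to $w=\bar z$ is $h$.

For $s=-1$ we have $\delta_N=\sqrt Ng_N$, which tends to $0$ on $\Omega$. In particular, $f_N$ and (16) extend to $z=0$ if $0\in\Omega$. On $\Omega$, (2) says that $X=\sqrt h\,\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries. So whenever $z_N\to z\in\Omega$, (16) and Lemma 1 give
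$$\log|f_N(z_N)|\longrightarrow\frac m2\log h(z)+\log|c_s\det\Gamma|\qquad\text{in law,}$$
with $\Gamma$ of size $m$. The limit is almost surely finite.

Each $f_N(z_N)$ is a polynomial of degree at most $2n$ in $U$ and $\bar U$. By Lemma 2, the left side has bounded variance for large $N$. A tight sequence with bounded variances is bounded in $L^2$, so the means converge. Since the sequence $z_N$ was arbitrary, the $L^2$ bound is locally uniform on $\Omega$, and so is the convergence
$$\mathbb E\log|f_N(z)|\longrightarrow\frac m2\log h(z)+\text{const}. \tag{17}$$

By (11), $\det(z-M)$ is a nonzero constant times $z^m\det(z-A)f_N(z)$. If $0\in\Omega$, Lemma 2 also gives $f_N(0)\neq0$ almost surely for large $N$. Near the support of $\psi$, the zeros of $f_N$ are therefore exactly the nonzero eigenvalues of $M$. Since $\Delta\log|z-\lambda|$ is $2\pi$ times the Dirac mass at $\lambda$, Fubini's theorem gives
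$$\mathbb E\sum_{\lambda\neq0}\psi(\lambda)=\frac1{2\pi}\int\Delta\psi(z)\;\mathbb E\log|f_N(z)|\;d^2z .$$
Inserting (17) and integrating by parts proves (10). ∎
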